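# The singular point of learning by dilution for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ nonzero weights labels Gaussian inputs, and exactly $k$ of its weights are to be removed without changing any label. For binary weights and $k=o(N)$ we prove that the critical number of examples is $(2.62\ldots+o(1))\sqrt{Nk}\,\ln(N/k)$, and that asymptotically no weight vector has a smaller one. For every weight vector and every $k\le N/100$ we determine the critical number up to constant factors, the lower bound coming from a Hebb-like algorithm. For Gaussian weights and $1\ll k\ll N$ the capacity per weight is of order $\sqrt{N/k}$, so it diverges where the binary capacity vanishes.

## 1. Introduction

How many connections can a neural network lose before one of its responses changes? For the perceptron, the effect of dilution on storage has been computed with Gardner's method [1, 2], and the removal of the weakest bonds has been analysed rigorously [3]. López and Kinzel [4] made dilution the only mechanism of learning, and met a surprise when the student starts as an exact copy of a binary teacher. If a concentration $c$ of the bonds is to remain, the capacity $\alpha_c(c)$ tends to zero as $c\to1$, although it is infinite at $c=1$. They explained this by the annealed upper bound, which behaves as $\pi\sqrt\delta\ln(1/\delta)$ for small $\delta=1-c$. (The limit displayed in [4] has a superfluous factor 2.)

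Counting bounds of this type go back to [5, 6]. The competition between $\sqrt\delta$ and $\delta\ln(1/\delta)$ also isolates the solutions of the Ising perceptron [7, 8]. For general sets of students, the theory of hyperplane tessellations gives upper bounds of the form (Gaussian width)$^2$/(distance)$^3$, up to logarithms [9]. The cubic power is known to be needed for certain sets in a related embedding problem [10]. None of these results shows that a diluted teacher with the correct labels exists. We know of no published matching lower bound near $c=1$, and of no treatment of this limit for other teachers.

Here we settle both questions for Gaussian inputs. For the binary teacher the annealed constant $\pi$ can be lowered to $2.62\ldots$ and no further, and every other teacher does asymptotically at least as well. For $\delta\le1/100$ one explicit formula gives the capacity of every teacher up to constant factors. It shows that the singularity depends on the supply of weak bonds. If the weights are independent and a fraction of order $x^\gamma$ of them is smaller than $x$, then $\alpha_c$ is of order $\delta^{1/2-1/\gamma}$. The capacity thus vanishes for $\gamma>2$ and diverges for $\gamma<2$, in particular for a Gaussian teacher.

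Several ideas in the proofs are borrowed. Correction in stages of shrinking size is due to Kim and Roche [11], see also [12]. A conditional second moment, followed by the completion of an approximate solution, appears in [13]. A repair of small Euclidean deficits appears in [14]. Strengthening a second moment estimate by concentration goes back to Frieze [15].

Section two defines the model and finds the sharp constant. Section three treats arbitrary teachers. Section four describes the algorithm used in both lower bounds and does not rely on the earlier results. The last section lists what remains open.

## 2. The model and the binary teacher

A teacher $\vec B\in\mathbb R^N$ with nonzero components assigns the outputs $s^\mu=\mathrm{sgn}(\vec B\cdot\vec\xi^{\,\mu})$ to independent standard Gaussian inputs. Put $b_i=|B_i|/|\vec B|$ and number the bonds so that $b_1\le\dots\le b_N$. Let $x_i^\mu=s^\mu\,\mathrm{sgn}(B_i)\,\xi_i^\mu$. The stability $t_\mu=\sum_ib_ix_i^\mu$ is then the modulus of a standard normal variable. A set $S$ of bonds is *removable* for the first $p$ examples if

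$$\sum_{i\in S}b_ix_i^\mu\le t_\mu,\qquad \mu=1,\dots,p. \tag{1}$$

Let $p_c$ be the least $p$ for which no set of exactly $k\ge1$ bonds is removable. With $c=1-k/N$, we write $\alpha_c(c)$ for the median of $p_c/N$. This is the case of initial overlap $R_0=1$ and zero stability parameter in [4].

Throughout, $K,K_1,\dots$ are positive absolute constants, and $K$ may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and "whp" means with probability tending to one. We use the following standard facts [16].

- A $D$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $D^2$, and $\mathbb P(\pm(F-\mathbb EF)\ge s)\le e^{-s^2/2D^2}$.
- The maximum of $L\ge2$ independent standard normal variables has mean $\gtrsim\sqrt{\ln L}$.
- If $0\le F\le D$, a sum $\sum_\mu F(t_\mu)$ over an independent or Poisson sample has variance at most $D$ times its mean. We control such sums by Chebyshev's inequality.

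Consider first a single set $S$. Put $\sigma_S^2=\sum_{i\in S}b_i^2$, and let $\sigma_0^2=\sum_{i\le k}b_i^2$ be its least value. The diluted network errs on each example with probability $\pi^{-1}\arcsin\sigma_S$. Removing the $k$ weakest bonds therefore works for of order $1/\sigma_0$ examples. The question is how much is gained by choosing $S$ after seeing the examples.

Let $\mathrm H$ be the upper tail of the standard normal law, and define

$$\ell(y)=-\ln \mathrm H(-y),\qquad I=\int_0^\infty\ell(y)\,dy=0.4775\ldots,\qquad C_*=\frac{\sqrt{\pi/2}}{I}=2.62\ldots$$

**Theorem 1.** *Let $m/k\to\infty$ and $m/N\to0$. For every sequence of teachers and every fixed $\varepsilon\in(0,1)$, whp*

$$(1-\varepsilon)\,C_*\frac{\sqrt k\,\ln(m/k)}{b_m}\ \le\ p_c\ \le\ (1+\varepsilon)\,C_*\frac{k\ln(N/k)}{\sigma_0}.$$

For any $k=o(N)$ we may take $m=\lfloor N/\ln(N/k)\rfloor$. Since $b_m^2\le1/(N-m)$, every teacher satisfies $p_c\ge(C_*-o(1))\sqrt{Nk}\ln(N/k)$ whp. For the binary teacher $\sigma_0^2=k/N$, and the two bounds meet:

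$$\alpha_c(c)=\big(C_*+o(1)\big)\sqrt{1-c}\;\ln\frac1{1-c}\qquad(c\to1). \tag{2}$$

This holds uniformly in $N$, down to the removal of a single bond. The binary teacher is therefore asymptotically the hardest one to dilute.

*Proof of the upper bound.* We average over the inputs at fixed stabilities. Write $x^\mu=t_\mu b+g^\mu-(b\cdot g^\mu)b$, with $g^\mu$ standard Gaussian and independent of $t_\mu$. Let $b_S$ be the restriction of $b$ to $S$, and let $w_S=b_S-\sigma_S^2b$ be its projection orthogonal to $b$. Then (1) reads

$$w_S\cdot g^\mu\le(1-\sigma_S^2)\,t_\mu,\qquad\text{where } |w_S|^2=\sigma_S^2(1-\sigma_S^2). \tag{3}$$

Given the $t_\mu$, the expected number of removable sets is therefore at most

$$\binom Nk\exp\Big(-\sum_{\mu\le p}\ell(t_\mu/\sigma_0)\Big).$$

As $\sigma_0^2\le k/N\to0$, each term of the sum has mean $(1+o(1))\sigma_0/C_*$. At the stated upper bound the sum is $(1+\varepsilon+o(1))k\ln(N/k)$ whp. Since $\ln\binom Nk\le k\ln(eN/k)$, the expected number tends to zero. ∎

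The lower bound needs two lemmas. The first makes the stabilities independent of the inputs, at the price of extra examples.

**Lemma 1.** *Let $U$ be a set of bonds with $v=\sum_{i\notin U}b_i^2>0$, and let $0<\eta\le1$. Consider a sample whose stabilities form a Poisson process on $(0,p]$ of rate*

$$\lambda=(1+\eta)\,p\,\sqrt{2/(\pi v)},$$

*and whose inputs $x_i^\mu$, $i\in U$, are standard normal, independent of each other and of the stabilities. It can be coupled to the true examples so that it contains the first $p$ of them, restricted to $U$, with probability at least $1-3/(\eta^2p)$.*

*Proof.* Relative to the product of Gaussian and Lebesgue measure, the pair $(x_U,t)$ has density $\sqrt{2/(\pi v)}\,e^{-(t-b_U\cdot x_U)^2/2v}$ on $t>0$. Take a Poisson number of true examples, with mean $(1+\eta)p$. They form a Poisson process of relative intensity at most $\lambda$. Add an independent Poisson process with the missing intensity, and discard the points with $t>p$.

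Fewer than $p$ true examples are taken with probability at most $2/(\eta^2p)$. One of the first $p$ is discarded with probability at most $1/p$. ∎

**Lemma 2.** *Let $Y,Y'$ be jointly standard normal with correlation $q\in[0,1]$. For $\kappa\ge0$, $y\ge-\kappa$ and $A=\mathrm H(-\kappa)/\mathrm H(\kappa)$,*

$$\mathbb P(Y\le y,\ Y'\le y)\le \mathrm H(-y)^2\,e^{Aq\,\ell(y)}.$$

*Proof.* By Plackett's identity [17], the covariance of the indicators of the two events is

$$\frac1{2\pi}\int_0^{\arcsin q}e^{-y^2/(1+\sin\theta)}\,d\theta .$$

The integrand is nondecreasing, and the value at $q=1$ is $\mathrm H(y)\mathrm H(-y)$. Put $a=(2/\pi)\arcsin q$ and $z=\mathrm H(y)/\mathrm H(-y)\le A$. The probability is then at most $\mathrm H(-y)^2(1+az)$, and $\ell(y)=\ln(1+z)$.

We claim that $1+a\le2^q$. The Taylor series of $a$ is odd, with nonnegative coefficients of sum one, so $a\le(2/\pi)q+(1-2/\pi)q^3$. Since $\ln2>2/\pi$, the function $(2^q-1-2q/\pi)/(1-2/\pi)$ is a probability generating function. Its mean is $(2\ln2-2/\pi)/(1-2/\pi)<3$, so by Jensen's inequality the function is at least $q^3$. This proves the claim.

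For $z\le1$, concavity in $z$ now gives $1+az\le(1+z)^q$. For $1<z\le A$ we have $1+az\le(1+a)^A\le2^{qA}\le(1+z)^{qA}$. ∎

*Proof of the lower bound.* Put $\Lambda=\ln(m/k)$ and $p=\lfloor(1-\varepsilon)C_*\sqrt k\,\Lambda/b_m\rfloor$. If $b_{\lceil m/2\rceil}\le b_m/\Lambda$, then Lemma 3(i) and Theorem 2 below give $p_c/p\to\infty$ in probability. Their proofs do not use Theorem 1.

Otherwise half of the $m$ weakest strengths lie in $[b_m/\Lambda,b_m]$. This range is covered by $O(\Lambda\ln\Lambda)$ intervals of ratio $1+1/\Lambda$. Among the $m$ weakest bonds we thus find $k$ disjoint blocks of $L=\lfloor m/(k\Lambda^2)\rfloor$ bonds each, with all strengths in some $[\beta,(1+1/\Lambda)\beta]$, $\beta\le b_m$. Note that $\ln L\sim\Lambda$. We shall remove one bond from each block.

Apply Lemma 1 to the union of the blocks, with $\eta=\varepsilon/4$. Here $v\ge1-m/N\to1$. From now on vectors are indexed by the examples, and inequalities and positive parts are taken componentwise. Split $b_ix_i=\beta g_i+f_i$ into independent centred Gaussian vectors, where $g_i$ is standard and the components of $f_i$ have variance at most $3\beta^2/\Lambda$.

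Fix $\kappa>0$ small in terms of $\varepsilon$, and then $\zeta>0$ small in terms of $\kappa$. Passing to subsequences, we may assume that $k$ is bounded or tends to infinity. Put $k'=k$ in the first case and $k'=k-\lceil\zeta k\rceil$ in the second. Measure all fields in units of $\beta\sqrt{k'}$. The rescaled stabilities $\hat t_\mu$ have rate

$$M\le(1-\varepsilon/2)\,k\ln L/I .$$

We set aside a reserve $r_\mu=\kappa(1+\hat t_\mu)$ for each example and put $y=\hat t-r\ge-\kappa$. The sum $X=\sum_\mu\ell(y_\mu)$ has mean at most $M(I+O(\kappa))$, and $A=1+O(\kappa)$. Hence whp

$$AX/k'\le(1-\varepsilon/4)\ln L,\qquad \sum_\mu r_\mu^{-12}\lesssim\kappa^{-12}k\ln L. \tag{4}$$

Condition on stabilities that satisfy (4).

For a choice $S$ of one bond from each of the first $k'$ blocks, let $Y_S=\sum_{i\in S}g_i/\sqrt{k'}$. Let $\mathcal N$ count the choices with $Y_S\le y$. Two random choices agree in a binomial number $Q$ of blocks, with parameters $k'$ and $1/L$, and their correlation is $Q/k'$. Lemma 2 gives

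$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\mathbb E\,e^{AXQ/k'}\le(1+L^{-\varepsilon/4})^{k'},\qquad\text{so}\qquad \mathbb P(\mathcal N\ge1)\ge e^{-kL^{-\varepsilon/4}}. \tag{5}$$

If $k$ is bounded, this probability tends to one. The sum of the $f_i$ over the chosen set is Gaussian, with variance at most $3/\Lambda$ in our units. It exceeds some $r_\mu$ with probability at most $M\int_0^\infty e^{-\kappa^2(1+t)^2\Lambda/6}dt+o(1)$. This tends to zero because $M=O(\Lambda)$, so the set is removable whp.

If $k\to\infty$, consider $D=\min_S|(Y_S-y)_+|$, where $|\cdot|$ is the Euclidean norm. It is a 1-Lipschitz function of the $g_i$, and $\mathbb P(D=0)\ge e^{-o(k)}$ by (5). Concentration gives $\mathbb ED=o(\sqrt k)$, and hence $D\le\sqrt k$ whp.

Condition on the $g_i$ of the first $k'$ blocks and fix a minimizer $S$. Apply the Proposition of section four to the remaining $\lceil\zeta k\rceil$ blocks, with thresholds $\tau=\hat t-Y_S$, reserves $r$ and $V=2\zeta$. For $f_0$ take the rescaled sum of the $f_i$ over $S$. In the notation used there,

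$$\Omega\ge\zeta\sqrt{k\ln L},\qquad \Gamma\ge\tfrac12\zeta k\ln L\to\infty .$$

The first condition in (9) holds because $|(r-\tau)_+|=D=o(\Omega)$. By (4), the left side of the second is $\lesssim\zeta^6\kappa^{-12}k\ln L$, so it holds for small $\zeta$. Thus $S$ extends to a removable set of $k$ bonds whp. ∎

## 3. Dilution of an arbitrary teacher

For $n\ge0$, let class $n$ consist of the $N_n$ bonds with $2^{-n-1}<b_i\le2^{-n}$. A *profile* is a sequence of integers $0\le k_n\le N_n$ with sum $k$. It says how many bonds are removed from each class. With $j_n=\min(k_n,N_n-k_n)$ define

$$\sigma^2=\sum_n4^{-n}k_n,\qquad W=\sum_n2^{-n}j_n\sqrt{\ln(N_n/j_n)},\qquad \Psi=\max_{\text{profiles}}\Big(\frac1\sigma+\frac{W^2}{\sigma^3}\Big), \tag{6}$$

where terms with $j_n=0$ vanish. We call the bracket the *value* of the profile. A set with this profile has $\sigma/2\le\sigma_S\le\sigma$. In particular $\sigma\ge\sigma_0$ and $\Psi\ge1/(2\sigma_0)$.

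The formula has a simple interpretation. About $p\sigma$ examples are endangered, and each needs a correction of about $\sigma$. The freedom in the choice of $S$ can move the vector of local fields by a length $W$. This suffices as long as $\sigma\sqrt{p\sigma}\lesssim W$.

**Theorem 2.** *For every teacher, every $1\le k\le N/100$ and every $a\ge1$,*

$$\mathbb P\Big(\frac{\Psi}{Ka}\le p_c\le Ka\Psi\Big)\ge1-K\,(a+\sigma_0\Psi)^{-1/3}.$$

Hence $\alpha_c\asymp\Psi/N$. The number $\sigma_0\Psi$ is the factor gained over removing the weakest bonds, and $p_c\asymp\Psi$ whp whenever this gain diverges. Before the proof we evaluate $\Psi$.

**Lemma 3.** *(i) For $2k\le m\le N$ there is a profile with $\sigma\le2b_m\sqrt k$ and value $\gtrsim\sqrt k\ln(m/k)/b_m$.*

*(ii) Every profile has value at most $\sigma^{-1}\big(1+\sum_n\ln\binom{N_n}{k_n}\big)$. For every $\beta>0$,*

$$\Psi\le\frac{1+\sum_ie^{-b_i/\beta}}{\sigma_0}+\frac{\sqrt k}\beta .$$

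*Proof.* (i) Let $n_0$ be the class of bond $m$. Some class $n=n_0+d$, $d\ge0$, contains a number $\nu\gtrsim m2^{-d/2}$ of the bonds $k+1,\dots,m$. If $N_>$ is the number of bonds in the weaker classes, then $N_>+N_n\ge k+\nu$.

Put $j=\min(k,\lfloor\nu/2\rfloor)$ and $k_n=\max(j,k-N_>)$, and take the other $k-k_n$ bonds from the weaker classes. Then $j_n\ge j$ and $\sigma\le2^{-n}\sqrt k\le 2b_m\sqrt k$. The function $y\sqrt{\ln(N_n/y)}$ increases on $[0,N_n/2]$, so the value is at least

$$2^nk^{-3/2}\big(k+j^2\ln(\nu/j)\big).$$

If $\nu\ge2k$, this is at least $2^{n_0+d}\sqrt k\ln(\nu/k)$. That suffices, since $\ln(m/k)\le\ln(\nu/k)+K(1+d)\lesssim2^d\ln(\nu/k)$. If $\nu<2k$, the value is $\gtrsim2^nk^{-3/2}\nu^2\gtrsim2^{n_0}\sqrt k\,(m/k)^2$, which also suffices.

(ii) The Cauchy–Schwarz inequality gives $W^2\le\sigma^2\sum_nj_n\ln(N_n/j_n)\le\sigma^2\sum_n\ln\binom{N_n}{k_n}$. Next, $\ln\binom{N_n}{k_n}\le N_ne^{-y}+k_ny$ for every $y$. Take $y=2^{-n}/\beta$ and use $\sum_n2^{-n}k_n\le\sigma\sqrt k$. ∎

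**Corollary.** *Let the $B_i$ be independent with a common law of finite variance. Suppose that $\mathbb P(|B_i|\le x)/x^\gamma$ lies between two positive constants for $0<x\le1$, where $\gamma>0$. If $k\to\infty$ and $1-c=k/N$ stays below a small constant, then whp*

$$p_c/N\asymp(1-c)^{1/2-1/\gamma}. \tag{7}$$

*Here all constants depend on the law.*

*Proof.* Put $\delta=k/N$ and $\beta=\delta^{1/\gamma}/|\vec B|$. Whp $|\vec B|^2\asymp N$, and binomial concentration gives $b_{\lceil k/2\rceil}\asymp b_{2k}\asymp\beta$. Hence $\sigma_0\asymp\beta\sqrt k$. Each $e^{-b_i/\beta}$ has mean $\int_0^\infty e^{-y}\,\mathbb P(|B_i|\le y\delta^{1/\gamma})\,dy\lesssim\delta$, so their sum is $\lesssim k$ whp. Lemma 3 now gives $\Psi\asymp\sqrt k/\beta$ and $\sigma_0\Psi\asymp k$. Apply Theorem 2. ∎

The Gaussian teacher has $\gamma=1$, so its capacity diverges as $(1-c)^{-1/2}$. At a large fixed load $\alpha=p/N$, of order $N/\alpha^2$ of its bonds can be removed without changing a label. Removing the weakest bonds works only for $k$ up to order $(N/\alpha^2)^{1/3}$.

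For the proof of Theorem 2 we record the case $m=\lfloor N/2\rfloor$ of Lemma 3(i). Since $b_m^2\le2/N$ and $k\le N/100$, there is a profile with

$$\sigma\le\tfrac13\qquad\text{and value}\ \gtrsim\sqrt{Nk}\,\ln(N/k)\gtrsim1+\ln\binom Nk . \tag{8}$$

*Proof of the upper bound in Theorem 2.* For $\rho\ge\sigma_0$ and a standard Gaussian vector $g\in\mathbb R^N$, let

$$w(\rho)=\mathbb E\max\{b_S\cdot g:\ |S|=k,\ \sigma_S\le\rho\}.$$

We first show that $w(\rho)^2\lesssim\Psi\rho^3$. Let $m_n$ be the expected number of bonds of class $n$ in the maximizer $S$. Only classes with $2^{-n}<2\rho$ occur. Put $j=\min(m_n,N_n-m_n)$.

For $\theta\ge0$ we have $g_i1_{i\in S}\le\theta1_{i\in S}+(g_i-\theta)_+$. The same holds for $-g_i1_{i\notin S}$, which has the same mean, with $S$ replaced by its complement and $g_i$ by $-g_i$. So class $n$ contributes at most $2^{-n}(\theta j+N_ne^{-\theta^2/2})$ to $w(\rho)$. With $\theta^2=2\ln(N_n/j)$, this is $\lesssim2^{-n}j\sqrt{\ln(N_n/j)}$.

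Now round the $m_n$ to a random profile with $k_n\in\{\lfloor m_n\rfloor,\lceil m_n\rceil\}$ and $\mathbb Ek_n=m_n$. To do so, add one uniform variable on $[0,1)$ to all partial sums and take integer parts. This profile has $\sigma\lesssim\rho$.

If $j\ge1$, then $j_n\ge j/2$. If $j<1$, then $j\sqrt{\ln(N_n/j)}\le1+j\sqrt{\ln N_n}$, and for $N_n\ge2$ we have $j_n=1$ with probability $j$. In both cases

$$j\sqrt{\ln(N_n/j)}\lesssim1+\mathbb E\,j_n\sqrt{\ln(N_n/j_n)} .$$

Summing over the classes gives $w(\rho)\lesssim\rho+\mathbb EW$. Both terms are $\lesssim\sqrt{\Psi\rho^3}$ by (6).

Let $p\ge K\Psi$, and consider the shells of sets with $\rho/2\le\sigma_S\le\min(\rho,1/2)$, for $\rho=2\sigma_0,4\sigma_0,\dots$ with $\rho\le1$. Fix one shell. By Chernoff's bound, $M=\lceil p\rho/3\rceil$ examples with $t_\mu\le\rho$ exist, except with probability $e^{-p\rho/K}$. Condition on the stabilities and keep only these examples. Put

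$$\psi(y)=\min\big((y-\rho)_+,\rho\big),\qquad Z=\max_{S\text{ in the shell}}\ \sum_{\mu}\big(\mathbb E\psi(w_S\cdot g^\mu)-\psi(w_S\cdot g^\mu)\big).$$

In the shell $|w_S|\ge\rho/3$, so $\mathbb E\psi(w_S\cdot g^\mu)\gtrsim\rho$. For a removable set all $\psi(w_S\cdot g^\mu)$ vanish by (3), which forces $Z\gtrsim\rho M$.

On the other hand $\psi$ is 1-Lipschitz. The symmetrization and contraction inequalities [16, chapter 11] give

$$\mathbb EZ\le2\,\mathbb E\max_S\sum_\mu w_S\cdot g^\mu\le2\sqrt M\,w(\rho)\lesssim\rho M\sqrt{\Psi/p}.$$

The second step uses that, by Jensen's inequality, a projection does not increase an expected Gaussian maximum. One example changes $Z$ by at most $\rho$, so the bounded differences inequality gives $\mathbb P(Z\ge\mathbb EZ+s)\le e^{-2s^2/(M\rho^2)}$. The shell therefore contains a removable set with probability at most $2e^{-p\rho/K}$.

A set with $\sigma_S>1/2$ errs on each example with probability above $1/6$. By (8), all such sets together contribute at most $\binom Nk(5/6)^p\le e^{-p/K}$. Summing, $\mathbb P(p_c>p)\lesssim e^{-p\sigma_0/K}$. This is stronger than the assertion, since $a\sigma_0\Psi\gtrsim a+\sigma_0\Psi$. ∎

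*Proof of the lower bound in Theorem 2.* By Lemma 3(ii), a profile with $\sigma>1/3$ has value at most $3(1+\ln\binom Nk)$. In view of (8) we can fix a profile with $\sigma\le1/3$ and value $\asymp\Psi$. Any single set with this profile shows that $\mathbb P(p_c\le\Psi/a)\le\sigma\Psi/a$. We shall prove that also

$$\mathbb P(p_c\le\Psi/K)\lesssim(\sigma\Psi)^{-1/2}.$$

The smaller of the two bounds is $\lesssim(a+\sigma_0\Psi)^{-1/3}$, as required. We may assume that $\sigma\Psi$ is large, so that $\sigma\Psi\asymp W^2/\sigma^2$.

In each class with $j_n\ge1$, use the weakest bonds to form $j_n$ blocks of size $L_n=\max(2,\lfloor N_n/(2j_n)\rfloor)$.

- If $k_n\le N_n/2$, we remove one bond from each block.
- If $k_n>N_n/2$, we call the class *heavy*, and remove all of it except one bond in each block.

Let $U$ consist of the blocks and the heavy classes. Then $\sum_{i\in U}b_i^2\le\frac12+2\sigma^2\le\frac34$. We pass to the sample of Lemma 1, with $\eta=1$ and $p=\lfloor\Psi/K\rfloor$. This has $\lambda\lesssim p$ and costs a probability $3/p\lesssim1/(\sigma\Psi)$.

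In a block of class $n$ put $\beta=2^{-n-1}$ and split $b_ix_i=\beta g_i'+f_i'$ as before. The components of $f_i'$ have variance at most $3\beta^2$. If the class is not heavy, removing bond $i$ contributes $\beta g_i'+f_i'$ to the left side of (1).

If the class is heavy, the sums $\sum_{i'\ne i}g'_{i'}$ over a block have variances $L_n-1$ and covariances $L_n-2$. They can therefore be written as $\sqrt{L_n-2}\,\bar g+g_i$, with independent standard Gaussian vectors $\bar g$ and $g_i$. Sparing bond $i$ then contributes

$$\Big[\beta\sqrt{L_n-2}\,\bar g+\sum_{i'}f'_{i'}\Big]+\beta g_i-f_i' .$$

Collect these brackets, together with the heavy bonds outside the blocks, in one vector $f_0$. Its components have variance at most $2\sigma^2$.

This is the setting of the Proposition below, with $V=2\sigma^2$, $\Omega\asymp W$ and $\Gamma\asymp\sigma\Psi$. Take $\tau_\mu=t_\mu$ and $r_\mu=\max(t_\mu,\sigma)$, and put $X=\sum_\mu(\sigma/r_\mu)^{12}$. Then

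$$|(r-\tau)_+|^2\le\sigma^2X,\qquad \sum_\mu(V/r_\mu^2)^6=64X,\qquad \operatorname{Var}X\le\mathbb EX\le2\lambda\sigma\lesssim\Gamma p/\Psi .$$

For large $K$, the conditions (9) thus hold except with probability $\lesssim1/\Gamma$. The Proposition completes the proof. ∎

## 4. A Hebb-like dilution algorithm without errors

The rule of [4] compares a Hebbian sum with a threshold, and it leaves a finite fraction of errors. To reach zero errors we decide on the bonds in stages of shrinking size. In each stage an example enters the Hebbian sum with a weight equal to its present lack of stability.

We formulate this for finitely many blocks $q$, where block $q$ offers $L_q\ge2$ options. Option $i$ of block $q$ contributes the vector $\beta_qg_i+f_i$, with $\beta_q>0$. A further contribution $f_0$ is always present. We assume the following.

- The $g_i$ are independent standard Gaussian vectors, independent of the family of all $f$'s.
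- Each of $f_0$ and the $f_i$ is centred Gaussian with independent, identically distributed components. Their variance is at most $V$ for $f_0$, and at most $3\beta_q^2$ for an option of block $q$.
- The families $(f_i)$ of different blocks are independent. The vector $f_0$ may depend on them.
- $\sum_q\beta_q^2\le V$.

Put $\omega_q=\beta_q\sqrt{\ln L_q}$, $\Omega=\sum_q\omega_q$ and $\Gamma=\Omega^2/V$.

**Proposition.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\tau$ and $r>0$ be fixed vectors with*

$$|(r-\tau)_+|\le\varepsilon_0\Omega,\qquad\sum_\mu(V/r_\mu^2)^6\le\varepsilon_0^2\,\Gamma . \tag{9}$$

*Then, with probability at least $1-K\Gamma^{-1/2}$, the algorithm below selects one option in each block such that $f_0+\sum(\beta_qg_i+f_i)\le\tau$.*

We may assume that $\Gamma$ is large. Call a block *efficient* if $\beta_q^2\le2V\omega_q/\Omega$. The efficient blocks carry at least half of $\Omega$. Let $*$ be an efficient block with the largest $\omega_q$, and put $\rho=\omega_*/\Omega$. Let $h\ge0$ be the least integer with $2^{-h}<32\max(\rho,\Gamma^{-1/2})$. Then

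$$\rho\le2^{-h},\qquad 2^h\le\Gamma^{1/2},\qquad \rho\le2^{-l-4}\quad(1\le l\le h).$$

From the efficient blocks other than $*$ we can therefore form, greedily, disjoint groups $G_1,\dots,G_h$ with

$$2^{-l-4}\Omega\le\sum_{q\in G_l}\omega_q\le2^{-l-3}\Omega .$$

If $\rho\ge\Gamma^{-1/2}$, block $*$ is held back. All remaining blocks form $G_0$. For every $l\ge0$ we have $\sum_{q\in G_l}\beta_q^2\le2^{-l}V$.

The algorithm runs as follows.

1. Select the first option in every block of $G_0$.
2. For $l=1,\dots,h$, let $y^{(l)}$ be $\tau-f_0$ minus the contributions selected in $G_0,\dots,G_{l-1}$. Form the deficit $d^{(l)}=(2^{-l/4}r-y^{(l)})_+$. Let $u$ be its direction, or any nonnegative unit vector if it vanishes. In every block of $G_l$, select the option with the smallest Hebbian sum $\sum_\mu u_\mu g_i^\mu$.
3. If block $*$ was held back, select an option in it that satisfies all the inequalities.

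We define $y^{(h+1)}$ and $d^{(h+1)}$ in the same way.

*Proof of the Proposition.* Call $z$ an *$l$-noise* if its law is a mixture of centred Gaussian laws with independent components of a common variance at most $6\cdot2^{-l}V$. Its *excess* is $e(z)=(z-2^{-l/4}r/20)_+$.

For a centred normal variable $Y$ of variance $s^2$ and any $a>0$, Markov's inequality gives $\mathbb P(Y>a)\lesssim(s/a)^{12}$ and $\mathbb E(Y-a)_+^2\lesssim s^2(s/a)^{12}$. By (9), each component of the mixture thus has $\mathbb E|e(z)|^2\lesssim\varepsilon_0^22^{-4l}\Omega^2$. It also has $\operatorname{Var}|e(z)|\le6\cdot2^{-l}V$, because $|e(z)|$ is 1-Lipschitz in $z$. Hence

$$\mathbb P\big(|e(z)|>K_1\varepsilon_02^{-l}\Omega\big)\lesssim\frac{2^l}{\varepsilon_0^2\Gamma},\qquad \mathbb P\big(e(z)\ne0\big)\lesssim2^{-3l}\,\Gamma . \tag{10}$$

The constants $K_1,K_2,K_3$ of this proof do not depend on $\varepsilon_0$.

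Step 1 subtracts from $\tau$ three $0$-noises, namely $f_0$, $\sum\beta_qg_i$ and $\sum f_i$. Since $1-2^{-1/4}>3/20$, the deficit $d^{(1)}$ is at most $(r-\tau)_+$ plus their three excesses.

Consider stage $l\ge1$, and condition on all $f$'s and on the earlier groups. The Hebbian sums $u\cdot g_i$ are independent standard normal variables. They are independent of the parts of the $g_i$ orthogonal to $u$. In particular the selected options are uniform and independent of the $f$'s, so the sum $z'$ of the selected $f_i$ is an $l$-noise.

Adding an independent Gaussian component along $u$, we can write

$$\sum_{\text{selected}}\beta_qg_i=z-\Delta u,\qquad \Delta=u\cdot z+\sum_{q\in G_l}\beta_q\max_{i\in q}(-u\cdot g_i),$$

where $z$ is also an $l$-noise. Here $\mathbb E\Delta\gtrsim2^{-l}\Omega$ and $\operatorname{Var}\Delta\le2\cdot2^{-l}V$. So $\Delta\ge2^{-l}\Omega/K_2$, except with probability $\lesssim2^l/\Gamma$.

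If $\Delta\ge|d^{(l)}|$, the old deficit is wiped out, and since $u\ge0$ an overshoot does no harm. Then $y^{(l+1)}\ge2^{-l/4}r-z-z'$, and therefore

$$d^{(l+1)}\le e(z)+e(z'). \tag{11}$$

The exceptional probabilities for $\Delta$ and for the first estimate in (10) sum to $\lesssim\varepsilon_0^{-2}\Gamma^{-1/2}$ over all stages. Outside these events, induction gives (11) for $1\le l\le h$ and

$$|d^{(l)}|\le K_3\,\varepsilon_0\,2^{-l}\Omega\qquad(1\le l\le h+1), \tag{12}$$

provided that $\varepsilon_0\le1/(K_2K_3)$.

Suppose first that $\rho<\Gamma^{-1/2}$. Then $h\ge1$ and $2^{-h}<32\Gamma^{-1/2}$. By the second estimate in (10), both excesses of the last stage vanish except with probability $\lesssim\Gamma^{-1/2}$. Then $y^{(h+1)}\ge0$, as required.

Suppose now that $\rho\ge\Gamma^{-1/2}$. Then $\rho\le2^{-h}<32\rho$, and the efficiency of block $*$ gives

$$\beta_*^2\le2\rho V,\qquad\ln L_*=\omega_*^2/\beta_*^2\ge\rho\Gamma/2\ge\sqrt\Gamma/2 .$$

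Each $f_i$ of this block is thus an $h$-noise. By (10) and Markov's inequality, at least half of the options have $|e(f_i)|\le K_1\varepsilon_02^{-h}\Omega$, except with probability $\lesssim\varepsilon_0^{-2}\Gamma^{-1/2}$. For such an option, (12) gives

$$y^{(h+1)}-f_i\ge\tfrac12\,2^{-h/4}r-d,\qquad\text{with } d\ge0,\quad |d|\lesssim\varepsilon_0\,\omega_* .$$

We use the estimate $\ell(a-s)\lesssim a^{-12}+s^2$ for $a>0$ and $s\ge0$. If $a\le1$ or $s\ge a/2$, it follows from $\ell(-s)\lesssim1+s^2$. Otherwise it follows from $\ell(a/2)\lesssim a^{-12}$.

Condition on everything except the $g_i$ of block $*$. Each of these options then satisfies all the inequalities, independently of the others, with a probability $e^{-E}$, where

$$E\lesssim\beta_*^{12}\,2^{3h}\sum_\mu r_\mu^{-12}+\frac{|d|^2}{\beta_*^2}\lesssim\varepsilon_0^2\big(\rho^3\Gamma+\ln L_*\big)\lesssim\varepsilon_0^2\ln L_* .$$

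We fix $\varepsilon_0$ so small that also $E\le\frac12\ln L_*$. Step 3 then fails with probability at most $e^{-\sqrt{L_*}/2}\lesssim\Gamma^{-1/2}$. ∎

Since the teacher is known, the extra examples of Lemma 1 and the auxiliary Gaussian vectors can be drawn from explicit laws. Once the profile is given, the lower bound of Theorem 2 is therefore attained with an expected number of real arithmetic operations and random numbers that is polynomial in $N$ and $p$.

## 5. Conclusion

For Gaussian inputs we have determined how many labels survive when a few well chosen bonds are removed from the teacher itself. For the binary teacher the capacity vanishes according to (2). The annealed bound has the correct order, and the best possible improvement is the factor $C_*/\pi\approx0.835$. Asymptotically no teacher lies below this curve.

For $c\ge0.99$, formula (6) gives the capacity of any teacher up to constant factors. Under a power law for the small weights, the vanishing found in [4] turns into a divergence when the exponent drops below 2.

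Three questions remain open. We have not found the constant in (7), not even for the Gaussian teacher. The constant $C_*$ comes from a second moment argument, and we do not know whether an efficient algorithm reaches it for large $k$. Finally, all our proofs use Gaussian inputs, and binary inputs would need a separate treatment.
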